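# One likelihood for every potential: maximum recovery MAP and regular simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Recovery MAP (MR-MAP) estimator of Haber, Eliasof and Tenorio fits a Gibbs density without its partition function. It corrupts the samples and selects the potential whose MAP estimates restore them best. Its consistency rests on the assumption that the true potential minimizes the recovery error, which can fail for Gaussian noise. Since the corruption is chosen by the user, we ask whether some choice works for every potential, and we determine all such choices. The true potential always minimizes the mean squared error if and only if almost every posterior is carried by the vertices of a regular simplex. Under a moment condition, smooth strongly convex potentials already force this restriction, and no convex data-fitting term works unless it returns the sample exactly. On the other hand, one biased coin flip in a random direction makes MR-MAP strongly consistent at a fixed noise level. The results hold for every even convex loss that vanishes only at zero.

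## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with density proportional to $e^{-\phi}$, where the potential $\phi$ is unknown. The MR-MAP method [8] generates latent data $d_i$ from $x_i$ and computes the MAP estimate $\widehat x_\psi(d_i)$ for a trial potential $\psi$. It then solves

$$\min_\psi\ \frac1n\sum_{i=1}^n\|\widehat x_\psi(d_i)-x_i\|^2, \tag{1.1}$$

or the same problem with each term averaged over $d_i$. No normalizing constant appears.

The consistency proof in [8] assumes that the expected error has its unique minimum at the true potential. This is assumption (v) there. The authors verify it for Gaussian priors with Gaussian noise, and point out that the same likelihood is not appropriate for a Laplace prior.

The latent data are synthetic, however, so the likelihood is ours to design. This raises the question we study: *is any likelihood appropriate for every prior, and if so, which?*

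**Example 1.1.** Let $\phi$ be strictly convex and let $d=x+\varepsilon$, where $\varepsilon$ is an independent copy of $x$. The posterior is proportional to $e^{-\phi(z)-\phi(d-z)}$. It is symmetric about $d/2$, so its mode equals its mean, and the true potential attains the Bayes risk. Thus every such prior has an appropriate likelihood with a convex data-fitting term. But this likelihood depends on the unknown $\phi$. We will see that the dependence cannot be removed.

Earlier work on the mismatch between priors and learned penalties mostly fixes the noise to be Gaussian. Gribonval [7] showed that the best penalty generally differs from the true potential, and Liu [13] showed that it must change with the noise level for compactly supported priors other than point masses. Agreement with the true potential has been obtained in limits: small noise leads to score matching [12], and a loss shrinking to the zero-one loss recovers the true MAP map [2].

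The closest results concern the mode of a single distribution. For discrete distributions, the zero-one loss is essentially the only loss for which the mode is optimal [5]. For densities there is no such loss [9, 10]. These results would apply if the reconstruction could be altered at one value of $d$ at a time. In (1.1), one function $\psi$ determines all reconstructions, and only the average error counts. Gains at some data could therefore cancel losses at others, particularly when $\psi$ must be convex. Our main contribution is to prove that they cannot do so for every prior.

Section 2 gives the definitions and the two main theorems. Section 3 constructs a likelihood that works for all potentials. Section 4 draws the consequences for convex and gradient-based recovery, and Section 5 concludes. The necessity proofs are in Appendices A–C.

## 2 Definition of Appropriate Likelihoods

A *potential* is a continuous function $\phi:\mathbb R^p\to\mathbb R$ that tends to infinity at infinity and has $\int e^{-\phi}<\infty$. A *loss* is an even convex function $\rho:\mathbb R^p\to[0,\infty)$ that vanishes only at $0$. The main case is $\rho=\|\cdot\|^2$.

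The latent data are drawn from a Markov kernel $Q(x,\cdot)$ with values in a standard Borel space. Any random forward matrix is regarded as part of $d$. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under $Q(x,\cdot)$. For pairs $(x,d)$, "almost every" refers to $\mathrm dx\,Q(x,\mathrm dd)$.

Recovery uses a *data term* $L_d(z)\ge0$. It is Borel in $(d,z)$, bounded and upper semicontinuous in $z$ for each $d$, and satisfies $L_d(x)>0$ for almost every $(x,d)$. The set of *candidates* and the MAP estimate are

$$S_d=\{z:L_d(z)>0\},\qquad \widehat x_\psi(d)\in\arg\max_z\ e^{-\psi(z)}L_d(z).$$

Ties may be broken by any measurable rule, which may depend on $\psi$. Set

$$M(x,\psi)=\mathbb E_x\,\rho(\widehat x_\psi(d)-x),\qquad B(\phi,\psi)=\int e^{-\phi(x)}M(x,\psi)\,\mathrm dx .$$

We call $(Q,L)$ *appropriate* for a class of potentials if

$$B(\phi,\phi)\le B(\phi,\psi)\quad\text{for all $\phi,\psi$ in the class.} \tag{2.1}$$

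This is assumption (v) without uniqueness. It says that $M$ is a proper scoring rule [6]. If (2.1) fails for a pair $\phi,\psi$, then by the strong law MR-MAP on the model $\{\phi,\psi\}$ eventually selects $\psi$ when the data come from $\phi$.

So far $L$ need not match the noise. We call $L$ an *exact likelihood* if there are a $\sigma$-finite measure $\nu$ and integers $k(d)\in\{0,\dots,p\}$ such that

$$\mathrm dx\,Q(x,\mathrm dd)=\nu(\mathrm dd)\,\mu_d(\mathrm dx),\qquad \mu_d=L_d\,\mathcal H^{k(d)},\qquad S_d\subset\operatorname{supp}\mu_d. \tag{2.2}$$

Here $\mathcal H^k$ is Hausdorff measure, and the posterior is proportional to $e^{-\phi}\mu_d$. Noise with a density has $k=p$, discrete noise has $k=0$, and noiseless masks lie in between. The last condition in (2.2) excludes artificial values of $L_d$ away from the posterior.

For convex potentials we use one moment condition. With $\Lambda_j(x,d)=\max_{\|z\|\le j}L_d(z)/L_d(x)$, it reads

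$$\int_{\|x\|\le j}\mathbb E_x\Lambda_j\,\mathrm dx<\infty\quad\text{for every }j. \tag{R}$$

Finally, a set is *equilateral* if $\rho(y-z)$ has the same value for all pairs of distinct points in it. For the squared error, a nonempty equilateral set is the vertex set of a regular simplex, so it has at most $p+1$ points.

**Theorem 2.1.** *For an exact likelihood the following are equivalent.*

- *(a) It is appropriate for all potentials.*
- *(b) It is appropriate for all $C^\infty$ potentials.*
- *(c) The set $S_d$ is equilateral for $\nu$-almost every $d$.*

*If (R) holds, they are also equivalent to:*

- *(d) It is appropriate for all $C^\infty$ strongly convex potentials.*

The next theorem does not require the data term to match the noise.

**Theorem 2.2.** *Suppose $(Q,L)$ satisfies (R) and is appropriate for all $C^\infty$ strongly convex potentials. Then, for almost every $(x,d)$,*

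$$\rho(y-x)=\rho(z-x)\quad\text{whenever $y,z\in S_d$ and $x\notin[y,z]$.} \tag{2.3}$$

**Example 2.3.** Condition (R) covers the usual choices. Let $d=(P,y)$ with $y=Px+\varepsilon$ and $P$ a bounded random matrix, and let $L_d(z)=\exp(-\|Pz-y\|^2/2\beta)$. Then

$$\log\big(L_d(z)/L_d(x)\big)\le\langle\varepsilon,P(z-x)\rangle/\beta,$$

so (R) holds for Gaussian noise and every $\beta>0$. It also holds if $\log L_d$ is Lipschitz uniformly in $d$, or if $L_d$ is an indicator function. For an exact likelihood with at most $N$ candidates, (2.2) bounds the integral in (R) by $N$ times the volume of the ball.

## 3 Construction and Consistency

### 3.1 Motivation

On an equilateral set all mistakes cost the same, so the most probable candidate is the best one. This proves (c)$\Rightarrow$(a), as follows.

An equilateral set is bounded and uniformly separated, hence finite. A nonempty $S_d$ therefore has $k(d)=0$. If $\rho_d$ is its common side length, then

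$$B(\phi,\psi)=\int\rho_d\Big[\sum_{z\in S_d}e^{-\phi(z)}L_d(z)-e^{-\phi(\widehat x_\psi)}L_d(\widehat x_\psi)\Big]\nu(\mathrm dd).$$

The bracket is smallest when $\psi=\phi$. The implications (a)$\Rightarrow$(b)$\Rightarrow$(d) are immediate.

### 3.2 A likelihood for every potential

Consistency also requires a unique minimum. Let $\gamma$ be an even positive density with $\int\rho\,\gamma<\infty$. Draw $v\sim\gamma$ and $\omega\sim U(0,1)$ independently, then $\xi\sim\mathrm{Bernoulli}(\omega)$, and set

$$d=(y,v,\omega),\qquad y=x+\xi v. \tag{3.1}$$

The exact likelihood has two candidates: $L_d(y)=1-\omega$ and $L_d(y-v)=\omega$. Computing the MAP takes two evaluations of the potential.

This fits the linear model $Px+\varepsilon$ of [8]. Let $P$ consist of $R^{-1}O$ with a zero row appended, where $O$ is a uniformly random orthogonal matrix and $R>0$ is an independent radius. Take $\varepsilon=(\xi e_1,\omega)$. Then $v=RO^\top e_1$, and $\mathbb E P^\top P\propto I$ if $\mathbb ER^{-2}<\infty$.

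**Proposition 3.1.** *Let $r_\psi(x,v)=(1+e^{\psi(x+v)-\psi(x)})^{-1}$. For the latent data (3.1),*

$$M(x,\psi)=\int\rho(v)\,r_\psi(x,v)^2\,\gamma(v)\,\mathrm dv, \tag{3.2}$$

$$B(\phi,\psi)-B(\phi,\phi)=\iint e^{-\phi(x)}\rho(v)\,(r_\psi-r_\phi)^2\,\gamma(v)\,\mathrm dv\,\mathrm dx. \tag{3.3}$$

*Let $\{\phi(\cdot,\theta):\theta\in\Theta\}$ be a model with $\Theta$ compact and $\phi(x,\cdot)$ continuous, in which distinct parameters give distinct densities. Then both versions of MR-MAP are strongly consistent at every $\theta\in\Theta$.*

*Proof.* Apart from a tie, when $\xi=1$ the MAP is wrong exactly if $\omega<r_\psi(x,v)$. Given $v$, this event has probability $\int_0^{r_\psi}\omega\,\mathrm d\omega=r_\psi(x,v)^2/2$. The case $\xi=0$ contributes $r_\psi(x,-v)^2/2$. Evenness gives (3.2).

Next symmetrize $B$ under $(x,v)\mapsto(x+v,-v)$, which replaces $r_\psi$ by $1-r_\psi$. We have

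$$e^{-\phi(x)}r_\psi^2+e^{-\phi(x+v)}(1-r_\psi)^2=\big(e^{-\phi(x)}+e^{-\phi(x+v)}\big)\big[(r_\psi-r_\phi)^2+r_\phi(1-r_\phi)\big].$$

This gives (3.3), which vanishes only when $\psi-\phi$ is constant.

The sampled loss is bounded by $\rho(v)$. At each fixed $\theta$ it is almost surely continuous, since a tie occurs for only one value of $\omega$. The averaged loss (3.2) is bounded and continuous in $\theta$. In either case, cover $\Theta$ by finitely many balls on which the expected oscillation of the loss is small. The strong law then gives uniform convergence to the continuous expected loss, whose minimizer is unique by (3.3). Consistency follows, as in Wald's argument [17]. ∎

The objective (3.2) is a continuous version of ratio matching [11]. Equivalently, it is conditional noise-contrastive estimation [1] with the quadratic score in place of the logarithmic one. Producing that score by averaging zero-one losses over a threshold is due to Schervish [16]. What Theorem 2.1 adds is that every exact likelihood appropriate for all potentials reduces MR-MAP to such a classification problem.

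**Example 3.2.** For the Laplace potential $\theta|x|$, the minimizer of

$$\sum_{i=1}^n\int\frac{v^2\,\gamma(v)}{\big(1+e^{\theta(|x_i+v|-|x_i|)}\big)^2}\,\mathrm dv$$

over a compact interval in $(0,\infty)$ containing the true value is strongly consistent. The noise distribution stays fixed as $n$ grows.

## 4 Limits of Convex and Gradient-Based Recovery

### 4.1 Motivation

Theorem 2.2 comes from a symmetry. Under (2.1), the function $M(\cdot,\phi)$ is the gradient of the minimal risk with respect to the density $e^{-\phi}$. Mixed derivatives commute. So the effect of the density near $y$ on the error at $x$ equals the effect of the density near $x$ on the error at $y$. Integrability arguments of this kind are standard in mechanism design [14, 15].

Now place $x$ far in the tail of the prior. By (R), the MAP so rarely lands near $x$ that the second effect is negligible. The first must then be negligible too. But it is not, if changing the prior moves the MAP between two candidates at different distances from $x$. Appendix B carries out this argument with convex potentials.

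### 4.2 Consequences

We first deduce (d)$\Rightarrow$(c) in Theorem 2.1. For fixed $d$, the points $x$ violating (2.3) form an open set. For almost every $d$ this set is $\mu_d$-null, so it misses $S_d$.

Take three distinct candidates. They cannot be collinear: with $x$ an endpoint, (2.3) would contradict the strict increase of $\rho$ along rays. Applying (2.3) at each vertex shows that the triangle is equilateral. Hence so is $S_d$.

**Corollary 4.1.** *Assume (R). Suppose that either*

- *$-\log L_d$ is convex for every $d$, and $S_d\ne\{x\}$ on a set of pairs of positive measure; or*
- *$S_d$ has nonempty interior on a set of pairs of positive measure.*

*Then there are $C^\infty$ strongly convex potentials with $B(\phi,\psi)<B(\phi,\phi)$.*

*Proof.* In both cases, on a set of pairs of positive measure, $S_d$ contains two distinct points of an open ray from $x$. This violates (2.3). ∎

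Thus no choice of random masks, noise levels or regularization weight satisfying (R) makes least-squares MR-MAP consistent for all convex potentials. Remark B.1 shows that adding the predictive error of [8] does not help.

There is also a consequence for training. Under (c), the map $\theta\mapsto\widehat x_\theta(d)$ has finitely many values, so its derivative is zero wherever it exists. An exact likelihood that works for all potentials therefore cannot be trained by differentiating the reconstruction. One can instead differentiate an averaged loss such as (3.2).

**Example 4.2.** The answer depends on the geometry of the loss. Add independent Bernoulli$(1/3)$ noise to each coordinate. The candidates are the $2^p$ vertices of a cube, which is equilateral for $\rho=\|\cdot\|_\infty$. This likelihood is appropriate for all potentials under that loss. Under squared error with $p\ge2$, it fails for some pair of smooth strongly convex potentials.

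## 5 Conclusions

We asked which latent likelihoods make the true potential a minimizer of the MAP recovery error for every prior. For squared error they are exactly those supported on regular simplices, and a two-point likelihood already gives strong consistency. Subject to (R), convexity of the potential admits no further exact likelihoods, and convex data fitting is ruled out even when it is deliberately mismatched to the noise.

These statements concern validity for a whole class of potentials. A particular model may have other appropriate likelihoods, as the Gaussian model does. The equivalence of (a), (b) and (c) needs no moment condition. We do not know whether (R) can be dropped from the implication (d)$\Rightarrow$(c).

## Appendix A. Regarding constraints and ties

A *constrained potential* is a Lipschitz function on a compact set $K$, extended by $+\infty$. We call it *tie-free* if its MAP is unique for almost every $(x,d)$ with $x\in K$.

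**Lemma A.1.**

*(i) If $\phi$ is a constrained potential, then $\phi+\langle\tau,\cdot\rangle$ is tie-free for almost every $\tau\in\mathbb R^p$.*

*(ii) Suppose (2.1) holds for $C^\infty$ potentials. Then it holds for any two tie-free constrained potentials $\phi,\psi$ on the same set $K$. If $K,\phi,\psi$ are convex, it suffices to assume (2.1) for $C^\infty$ strongly convex potentials.*

*Proof.* (i) If $\max_KL_d>0$, the function $\tau\mapsto\max_{z\in K}\{\log L_d(z)-\phi(z)-\langle\tau,z\rangle\}$ is finite and convex. The negative of each maximizer is a subgradient. The maximizer is therefore unique for almost every $\tau$, and Fubini's theorem applies.

(ii) Add constants so that $\phi,\psi\ge1$. Mollify the $n$-Lipschitz function

$$x\mapsto\min_{y\in K}\{\phi(y)+n\|x-y\|\}$$

at scale $n^{-2}$, and add $\|x\|^2/n+\Omega(x)$. Here $\Omega\ge0$ is a smooth convex function that vanishes on $K$ and is chosen below. Call the result $\phi_n$, and define $\psi_n$ in the same way. These are smooth potentials, strongly convex in the convex case.

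They converge uniformly on $K$ to $\phi$ and $\psi$, and

$$\phi_n,\psi_n\ge n\operatorname{dist}(\cdot,K)+\Omega,\qquad|\phi_n-\psi_n|\le\max_K|\phi-\psi|.$$

Also $\liminf\psi_n(z_n)\ge\psi(z)$ whenever $z_n\to z\in K$. Since $L_d$ is bounded and upper semicontinuous, and $\psi$ is tie-free, it follows that $\widehat x_{\psi_n}\to\widehat x_\psi$ for almost every $(x,d)$ with $x\in K$.

It remains to dominate the integrand of $B(\phi_n,\psi_n)$. Put

$$\Lambda_\infty=\frac{\sup L_d}{L_d(x)},\qquad \rho_j=\max_{\|v\|\le2j}\rho(v),\qquad\epsilon_j=\sup_{\|z\|\ge j-1}e^{-\Omega(z)}.$$

Optimality gives $e^{-\psi_n(x)}\le e^{-\Omega(\widehat x_{\psi_n})}\Lambda_\infty$, and we also have $e^{-\psi_n(x)}\le e^{-\Omega(x)}$. Considering the $j$ with $j-1\le\max(\|x\|,\|\widehat x_{\psi_n}\|)<j$, we obtain

$$e^{-\phi_n(x)}\rho(\widehat x_{\psi_n}-x)\le\sum_{j\ge1}\rho_j\min\{e^{-n\operatorname{dist}(x,K)},\,C\epsilon_j\Lambda_\infty\},$$

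where $C=e^{\max_K|\phi-\psi|}$.

Take $n=1$ on the right. The integral of the $j$th term tends to zero with $\epsilon_j$, so the sum is integrable if $\Omega$ grows fast enough. This sum dominates all $n$, and for $x\notin K$ the bound tends to zero almost everywhere as $n\to\infty$.

Thus $B(\phi_n,\psi_n)\to B(\phi,\psi)$. Likewise $B(\phi_n,\phi_n)\to B(\phi,\phi)$, and (2.1) passes to the limit. ∎

## Appendix B. Regarding convex potentials

We prove Theorem 2.2 by contradiction.

**Step 1: locating a violation.** For closed balls $Y,Z$ with rational centers and radii, and $n\in\mathbb N$, put

$$\mathcal O=\Big\{c\notin\operatorname{conv}(Y\cup Z):\ \max_{y\in Y}\rho(y-c)<\min_{z\in Z}\rho(z-c)\Big\},$$

$$E=\Big\{d:\ n\min\big(\max_YL_d,\max_ZL_d\big)\ge\sup L_d>0\Big\}.$$

Every pair violating (2.3) lies in one of these countably many sets $\mathcal O\times E$. Hence $\int_{\mathcal O}Q(x,E)\,\mathrm dx>0$ for one of them.

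By (R), every function $x\mapsto\mathbb E_x\Lambda_j$ is locally integrable. Choose $c\in\mathcal O$ with $Q(c,E)>0$ that is a Lebesgue point of all these functions and of $Q(\cdot,E)$. Move the origin to $c$.

There are a linear function $u$ of norm one and $a>0$ such that $u\ge a$ on $Y\cup Z$. For large $R$, the convex body

$$K=\{x:\|x\|\le R\,u(x),\ u(x)\le R\}$$

contains $Y\cup Z$. It is a truncated cone with apex $0$. Let $\Lambda$ be one of the $\Lambda_j$ whose ball contains $K$.

**Step 2: the test potentials.** For $\|\tau\|\le1$, $T\in\mathbb N$, $0\le s\le\bar s$ and $0\le t\le a$, define on $K$

$$\phi_{s,t}=\phi_*+s\rho+T(a-u)_++T(t-u)_+,\qquad\phi_*=A\operatorname{dist}(\cdot,Z)+\langle\tau,\cdot\rangle.$$

These constrained potentials are convex. Write $f_{s,t}=e^{-\phi_{s,t}}$, and let $\widehat x_{s,t}$ and $M_{s,t}$ be the corresponding MAP and mean loss.

Adding the two optimality inequalities gives $\rho(\widehat x_{0,t})\ge\rho(\widehat x_{\bar s,t})$ whenever $\max_KL_d>0$.

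For $d\in E$, compare with the maximizers of $L_d$ on $Z$ and on $Y$, where both terms containing $T$ vanish. With $b=\log n+2\max_K\|x\|$, this gives

$$\operatorname{dist}(\widehat x_{0,t},Z)\le\frac bA,\qquad\rho(\widehat x_{\bar s,t})\le\max_Y\rho+\frac{A\max_Y\operatorname{dist}(\cdot,Z)+b}{\bar s}.$$

Let $3\kappa=\min_Z\rho-\max_Y\rho>0$. Fix $A$, and then $\bar s$, so large that $\rho(\widehat x_{0,t})-\rho(\widehat x_{\bar s,t})\ge\kappa$ on $E$. Since $\rho$ is locally Lipschitz,

$$M_{0,t}(x)-M_{\bar s,t}(x)\ge g(x):=\kappa Q(x,E)-C\|x\|\quad\text{for a.e. }x\in K. \tag{B.1}$$

Here and below, $C$ does not depend on $s$, $t$, $T$ or the number $\eta$ in Step 5.

**Step 3: the minimal risk.** By Lemma A.1(i) and Fubini's theorem, we can fix $\tau$ with the following property. For every $T$, the set $G$ of tie-free parameters $(s,t)$ has full measure in the rectangle and in each of its sides. Define

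$$H(s,t)=\inf_{(s',t')\in G}\int_Kf_{s,t}\,M_{s',t'}.$$

The mean losses are uniformly bounded, so $H$ is Lipschitz for each $T$. At a point of $G$, Lemma A.1(ii) shows that the infimum is attained at $(s',t')=(s,t)$. The corresponding differentiable function touches $H$ from above there. Hence at points of $G$, wherever the partial derivatives exist,

$$\partial_sH=-\int_K\rho\,f_{s,t}M_{s,t},\qquad\partial_tH=-T\int_{K\cap\{u<t\}}f_{s,t}M_{s,t}. \tag{B.2}$$

This is the envelope argument of [14].

**Step 4: two bounds on a mixed difference.** Set

$$\Gamma(t)=H(\bar s,t)-H(0,t)-H(\bar s,0)+H(0,0).$$

First integrate (B.2) along the sides $s=0$ and $s=\bar s$. Using $f_{\bar s,t}\le f_{0,t}$, $M\ge0$ and (B.1), we find

$$\Gamma(t)\ge\int_0^tT\int_{K\cap\{u<t'\}}f_{0,t'}\,g\ \mathrm dx\,\mathrm dt'=\int_K(f_{0,0}-f_{0,t})\,g. \tag{B.3}$$

For almost every $t$ we can instead integrate in $s$. For almost every $s$, the integrand is

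$$\partial_sH(s,t)-\partial_sH(s,0)=\int_K\rho(x)\,\mathbb E_x\big[f_{s,0}(x)\rho(\widehat x_{s,0}-x)-f_{s,t}(x)\rho(\widehat x_{s,t}-x)\big]\mathrm dx .$$

We have $f_{s,t}\le f_{s,0}$, with equality on $\{u\ge t\}$. By uniqueness of the MAP, the bracket vanishes unless $u(x)<t$ or $u(\widehat x_{s,0})<t$. In either of these cases there is $z\in K$ with

$$u(z)<t,\qquad f_{s,0}(x)L_d(x)\le f_{s,0}(z)L_d(z).$$

Put $w=e^{-T(a-u)_+}$, so that $C^{-1}w\le f_{s,0}\le Cw$. The last display implies $w(x)e^{T(a-t)}\le C\Lambda$. The bracket is always at most $Cw(x)$. Therefore

$$\Gamma(t)\le C\int_K\rho(x)\,w(x)\,\mathbb P_x\{w(x)e^{T(a-t)}\le C\Lambda\}\,\mathrm dx. \tag{B.4}$$

**Step 5: passing to the apex.** Fix $0<\eta<a$ and let $K_\eta=K\cap\{u\le\eta\}$. Multiply (B.3) and (B.4) by $Te^{T(a-t)}$ and integrate over $0<t<\eta$.

The lower bound becomes exactly

$$\frac12\int_{K_\eta}e^{-\phi_*}\big(1-e^{-T(\eta-u)}\big)^2g.$$

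For the upper bound, put $h(t)=w(x)e^{T(a-t)}$. Since $h'=-Th$,

$$\int_0^\eta Th\,\mathbf 1\{h\le C\Lambda\}\,\mathrm dt\le\big(C\Lambda-h(\eta)\big)_+ .$$

If $u(x)>\eta$, then $h(\eta)=e^{T(\min(u(x),a)-\eta)}\to\infty$ as $T\to\infty$. By (R) and dominated convergence,

$$\frac12\int_{K_\eta}e^{-\phi_*}g\le C\int_{K_\eta}\rho(x)\,\mathbb E_x\Lambda\,\mathrm dx .$$

The sets $K_\eta$ are dilates of a fixed convex body, and $\rho\le C\eta$ on them. Divide by $|K_\eta|$ and let $\eta\to0$. Since $0$ is a Lebesgue point, we obtain $\tfrac12e^{-\phi_*(0)}\kappa\,Q(0,E)\le0$. This contradiction proves Theorem 2.2. ∎

**Remark B.1.** Consider the loss $\|v\|^2+\alpha\|Pv\|^2$ of [8], where $P$ is part of $d$ and $\|P\|\le1$. Suppose that $L>0$ everywhere and that (R) holds. Then (2.1) again fails for some smooth strongly convex pair.

Indeed, Lemma A.1 is unchanged, because this loss is continuous and locally bounded uniformly in $d$. Take the origin to be a Lebesgue point of all the countably many functions in Step 1. Choose $Y,Z$ with $0\notin\operatorname{conv}(Y\cup Z)$ and $(1+\alpha)\max_Y\|\cdot\|^2<\min_Z\|\cdot\|^2$, and use $\rho=\|\cdot\|^2$ in the test potentials.

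Then (B.1) holds with an extra term $-C_0(1-Q(x,E))$, where $\kappa$ and $C_0$ do not depend on $n$. Steps 3–5 give $\kappa Q(0,E)\le C_0(1-Q(0,E))$. This is false for large $n$, since $L>0$ implies $Q(0,E)\to1$.

## Appendix C. Regarding general potentials

It remains to prove (b)$\Rightarrow$(c) without (R). Assume (b) and (2.2). Discard the data with $\mu_d=0$, for which $S_d$ is empty. We use a thin random set, which can attract the MAP while carrying little mass. Thin peaks play a related role in [9].

**Lemma C.1.** *Let $V,U_1,U_2$ be disjoint closed balls and $U=U_1\cup U_2$. Suppose that:*

- *for almost every $d$, we have $\rho(v-z)\ge\rho(y-z)$ for all $v\in V\cap S_d$ and $y,z\in U\cap S_d$;*
- *for some $\kappa>0$, we have $\rho(v-z)\ge\rho(y-z)+\kappa$ for all $v\in V$, $y\in U_1$, $z\in U_2$.*

*Let $F$ be the set of $d$ for which $\mu_d$ gives positive mass to all three balls. Then $F\cap\{k>0\}$ is $\nu$-null. If $k=0$ almost everywhere, then $F$ is $\nu$-null.*

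*Proof.* Consider the unnormalized densities

$$f_s=A\mathbf 1_{U_1}+\mathbf 1_{U_2}+s\mathbf 1_W.$$

Here $A\in\mathbb N$, $s>0$ is rational, and $W$ is the intersection of $V$ with a finite union of closed dyadic cubes. There are countably many of them, so one factor $e^{-\langle\tau,\cdot\rangle}$ makes them all tie-free. Absorb this factor into $L_d$ and $\mu_d$. We still have $\int\mu_d(U\cup V)\,\mathrm d\nu<\infty$.

Let $m=\max_Uf_sL_d$, which does not depend on $s$, and let $\ell=\max_WL_d$. Only data with $\mu_d(U\cup W)>0$ contribute to the risks, and we restrict to these. The MAP depends on $s$ only if $m,\ell>0$. In that case it is a point $y\in U$ for $s<s_d:=m/\ell$, and a point $v\in W$ for $s>s_d$. For rational $0<t<s$, Lemma A.1(ii) gives

$$\int_{\{t<s_d<s\}}\int f_s(z)\,[\rho(v-z)-\rho(y-z)]\,\mu_d(\mathrm dz)\,\nu(\mathrm dd)\le0 .$$

Sum these inequalities over a rational partition of $(0,n]$ and let the mesh tend to zero. By tie-freeness, $s_d$ is almost never rational. The result is

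$$\int_{\{0<s_d<n\}}\int f_{s_d}(z)\,[\rho(v-z)-\rho(y-z)]\,\mu_d(\mathrm dz)\,\nu(\mathrm dd)\le0. \tag{C.1}$$

The points $y$ and $v$ have the same mass under $f_{s_d}\mu_d$: it is $m$ if $k(d)=0$, and zero otherwise. Their contributions to (C.1) cancel. The rest of $U$ contributes a nonnegative amount, which is at least $\kappa\mu_d(U_2)$ if $y\in U_1$. The rest of $W$ contributes at least $-Cn\,\mu_d^-(W)$, where

$$\mu_d^-(W)=\mu_d(W)-\max_{z\in W}\mu_d\{z\}.$$

Let $D_d=\{z\in V:nL_d(z)>m\}$. Let $E$ be the set of $d\in F$ with $A\max_{U_1}L_d>\max_{U_2}L_d$ and $\mu_d(D_d)>0$. These sets cover $F$ as $A$ and $n$ range over $\mathbb N$. By (C.1),

$$\kappa\int_E\mu_d(U_2)\,\mathbf 1\{W\cap D_d\ne\emptyset\}\,\mathrm d\nu\le Cn\int\mu_d^-(W)\,\mathrm d\nu. \tag{C.2}$$

Now form $W$ by keeping each dyadic cube of side $2^{-N}$ independently with probability $\eta$, and average (C.2). For almost every $d$, the dyadic hyperplanes are $\mu_d$-null, so $\mathbb E\mu_d(W)=\eta\,\mu_d(V)$.

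If $d\in E$ and $k(d)>0$, then $D_d$ is infinite. The probability that $W$ meets it tends to one as $N\to\infty$. Letting $N\to\infty$ and then $\eta\to0$ gives $\nu(E\cap\{k>0\})=0$.

Suppose now that $k=0$ almost everywhere. The probability that $W$ meets $D_d$ is at least $\eta$. List the masses of the atoms of $\mu_d$ in $V$ as $m_1\ge m_2\ge\cdots$. An atom contributes to $\mu_d^-(W)$ only if it and an earlier atom both lie in $W$. Any finitely many atoms lie in distinct cubes for large $N$, so

$$\limsup_{N\to\infty}\ \eta^{-1}\,\mathbb E\mu_d^-(W)\le\sum_im_i\big(1-(1-\eta)^{i-1}\big).$$

The right side tends to zero with $\eta$. All these quantities are bounded by the integrable function $\mu_d(V)$. Divide the averaged inequality (C.2) by $\eta$, let $N\to\infty$, and then let $\eta\to0$. This gives $\nu(E)=0$. ∎

We apply the lemma three times. Each time it suffices to consider the countably many balls with rational centers and radii.

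First, suppose $\operatorname{supp}\mu_d$ contains a triple with a strictly shortest side:

$$\rho(y-z)<\min\{\rho(v-y),\rho(v-z)\}.$$

Small balls $V,U_1,U_2$ containing $v,y,z$ in their interiors satisfy both hypotheses, by continuity. A nonzero measure without atoms has such a triple in its support, because the support has no isolated points. The first conclusion of the lemma therefore gives $k=0$ almost everywhere.

Second, with the same balls, the other conclusion shows that almost no $S_d$ contains a triple with a strictly shortest side.

Third, any remaining triple that is not equilateral has the form

$$\rho(v-y)=\rho(y-z)<\rho(v-z).$$

Take small balls $V,U_1,U_2$ around $v,y,z$. By continuity, the second hypothesis holds. So does the first, except possibly for the inequality

$$\rho(v'-y')\ge\rho(z'-y'),\qquad v'\in V\cap S_d,\quad y'\in U_1\cap S_d,\quad z'\in U_2\cap S_d.$$

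In such a triple the side $v'z'$ is strictly longest. For almost every $d$, the other two sides are equal by the second application, so this inequality holds too. The lemma now excludes these triples as well.

Thus, for almost every $d$, every triple in $S_d$ is equilateral, and so is $S_d$. This completes the proof of Theorem 2.1. ∎
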